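# An Eigenvalue Formula, up to a Clique Term, for Optimum Link Scheduling and Power Control in Interference-Limited Euclidean Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study joint link scheduling and power control for $n$ links placed arbitrarily in $\mathbb R^d$, with any path-loss exponent $\alpha>0$, a common SINR threshold $\gamma>1$, a common noise level, and a sufficiently large transmit power limit. Let $\omega$ be the clique number of the Power-based Interference Graph, and let $\lambda$ be the largest eigenvalue of an explicit smoothed gain matrix. We prove that the minimum schedule length lies between $(1-\varepsilon)\lambda-O(\omega)$ and $(1+\varepsilon)\lambda+O(\omega\log^* n)$, for fixed $\varepsilon,d,\alpha,\gamma$. For every frame length above the upper bound, the same matrix gives the minimum transmit energy within a factor $1\pm\varepsilon$. One polynomial algorithm attains both upper bounds. Hence, whenever the optimum length is much larger than $\omega\log^* n$, it is asymptotically equal to an eigenvalue. With unlimited power, we deduce that the worst-case ratio of the optimum length to the chromatic number of the graph is $\Theta(\log^* n)$ for $\alpha>d$, $\Theta(\log^2 n)$ for $\alpha=d$, and $\Theta(n^{1-\alpha/d})$ for $\alpha<d$. We also obtain the leading constant of the optimum length for random planar networks of equal-length links in free space.**

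***Index Terms*—Link scheduling, power control, SINR model, interference graphs, nonnegative matrices, transmit energy.**

## I. INTRODUCTION

Two effects force a wireless network to spread its transmissions over many time slots. Some pairs of links cannot be active together under any choice of powers. In addition, links that are compatible in pairs may fail as a group, because their interference adds up. A basic question is how these effects combine to determine the length and energy of an optimum schedule.

Behzad, Rubin, and Chakravarty [1] posed the *integrated link scheduling and power control problem* (ILSP). It asks for a shortest frame in which every link meets a signal-to-interference and noise ratio (SINR) threshold, with minimal powers in each slot. They gave a mixed integer program and introduced the *Power-based Interference Graph*, whose edges record the first effect. Their heuristic rests on the expectation that an independent set of this graph is close to feasible. However, the evidence is experimental. It does not show how far the graph can be from the optimum, or what determines the optimum when the graph does not.

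Later work gave guarantees under geometric path loss. Kesselheim's single-slot algorithms ([2], [3]) yield an $O(\log n)$ approximation of the schedule length. The work closest to ours is by Halldórsson and Tonoyan [4]. They showed that conflict graphs capture the optimum within a tight factor $\Theta(\log^*\Delta)$, where $\Delta$ is the ratio of the longest to the shortest link length. However, their upper bound requires the path-loss exponent to exceed the dimension. This excludes free-space propagation in the plane and all exponents up to three in space. Moreover, these methods lose constant factors, so they do not identify the leading term of the optimum.

Eigenvalues have long been used to test the feasibility of a single slot. Stańczak and Boche [5] found that positive semidefinite gain matrices give the feasible region additional convexity. However, the interference matrix of an ad hoc network is asymmetric and has zero diagonal, and a schedule must assign each link to an actual slot.

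In this paper, we show that one positive semidefinite matrix $K$, defined in (4), nevertheless accounts for the aggregate interference of the whole frame. Let $\lambda$ be its largest eigenvalue, $\omega$ the clique number of the Power-based Interference Graph, and $T^*$ the minimum schedule length. For Euclidean networks with any path-loss exponent, threshold $\gamma>1$, and a sufficiently large power limit, we prove

$$\max\{\omega,\ (1-\varepsilon)\lambda-C_\varepsilon\omega\}\ \le\ T^*\ \le\ (1+\varepsilon)\lambda+C_\varepsilon\,\omega\log^* n. \tag{1}$$

Thus, either the graph gives the optimum within a factor $O(\log^* n)$, or the eigenvalue gives it within a factor $1+O(\varepsilon)$. The eigenvalue can dominate only when the exponent is at most the dimension, which is the range not covered by [4]. For frame lengths above the upper bound in (1), we also determine the minimum energy within a factor $1\pm\varepsilon$.

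Our lower bounds hold for every power limit. For the upper bounds, it suffices that the limit be $4/\varepsilon$ times the total power the links would need without interference. With a tight limit, the problem contains uniform-power scheduling up to constant factors [6], and we claim no upper bound in that case.

Section II describes the model, and section III proves the lower bounds. Section IV introduces sparse transmission scenarios, on which the algorithm of section V is built. Section VI treats worst-case and random topologies, and section VII concludes.

## II. SYSTEM MODEL

Nodes are distinct points of $\mathbb R^d$, and the gain between nodes $x$ and $y$ is $|x-y|^{-\alpha}$, where $\alpha>0$. All receivers have noise power $\eta>0$ and SINR threshold $\gamma>1$. Powers lie in $[0,P_{\max}]$, where $P_{\max}=\infty$ is allowed.

The designated links form the set $L=\{1,\dots,n\}$, $n\ge2$. Link $i$ has sender $s_i$, receiver $r_i$, midpoint $m_i$, and length $\ell_i>0$. We number the links so that $\ell_1\le\dots\le\ell_n$. Links may share nodes or be repeated, and each link is assumed to succeed when it transmits alone at sufficient power.

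*Definition 1.* A *transmission scenario* is a set $S$ of node-disjoint links. It is *feasible* if there are powers $P_i\in[0,P_{\max}]$ with

$$P_i\ell_i^{-\alpha}\ge\gamma\Big(\eta+\sum_{j\in S\setminus\{i\}}P_j|s_j-r_i|^{-\alpha}\Big),\qquad i\in S. \tag{2}$$

A *schedule of length $T$* is a partition of $L$ into $T$ feasible scenarios, some possibly empty, together with such powers. Its *energy* is $\sum_{i\in L}P_i$. The minimum length is $T^*$.

*Definition 2* [1]. The *Power-based Interference Graph* has vertex set $L$. Two links are adjacent if they do not form a feasible scenario. Its clique number is $\omega$ and its chromatic number is $\chi$. Clearly, $\omega\le\chi\le T^*$.

Put $w_i=\ell_i^{\alpha/2}$. For node-disjoint links let $B_{ij}=\gamma w_iw_j|s_j-r_i|^{-\alpha}$, and let $B_{ii}=0$. A subscript $S$ denotes restriction to $S$. The substitution $P_i=\gamma\eta w_iy_i$ turns (2) into $y\ge w_S+B_Sy$. Iterating this inequality gives the following standard fact (cf. [1]).

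*Fact 1.* System (2) has a nonnegative solution if and only if

$$\Phi(S):=\sum_{p\ge0}w_S^{\top}B_S^{\,p}w_S<\infty. \tag{3}$$

In that case, $y=\sum_pB_S^{\,p}w_S$ gives the componentwise smallest solution, called strongly Pareto optimal in [1]. Its total power is $\gamma\eta\,\Phi(S)$. In particular, $S$ is infeasible if $\sum_{j\in S}B_{ij}B_{ji}\ge1$ for some $i\in S$.

*Definition 3.* For all $i,j\in L$, including $i=j$, let

$$D_{ij}=\Big(|m_i-m_j|^2+\frac{\ell_i^2+\ell_j^2}{2}\Big)^{1/2},\qquad K_{ij}=\frac{\gamma\,w_iw_j}{D_{ij}^{\alpha}}. \tag{4}$$

We call $K$ the *smoothed gain matrix*. Its largest eigenvalue is $\lambda=\|K\|\ge K_{ii}=\gamma$. For $T>\lambda$, let

$$E(T)=\gamma\eta\;w^{\top}(I-K/T)^{-1}w. \tag{5}$$

We use three properties of $D$:

$$\max\{|m_i-m_j|,\ \ell_i/\sqrt2,\ \ell_j/\sqrt2\}\le D_{ij}\le|m_i-m_j|+\max\{\ell_i,\ell_j\}, \tag{6}$$

$$D_{ik}\le D_{ij}+D_{jk}, \tag{7}$$

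$$|s_i-r_j|\,|s_j-r_i|\le D_{ij}^2. \tag{8}$$

Relation (6) is immediate. For (7), apply the triangle inequality to the sum of $(m_i-m_j,\ell_i/\sqrt2,0)$ and $(m_j-m_k,0,\ell_k/\sqrt2)$. For (8), put $v_i=r_i-m_i$. The mean of the squares of the two factors on the left is $|m_i-m_j|^2+|v_i+v_j|^2\le D_{ij}^2$.

Norms are Euclidean or spectral. For vectors and matrices, $\le$ is entrywise, and $\preceq$ is the semidefinite order. Constants may change from line to line. They depend only on $d,\alpha,\gamma$ and on any parameters shown as subscripts. The number of applications of $\log_2$ needed to bring $n$ to at most one is $\log^*n$.

## III. SPECTRAL LOWER BOUNDS FOR THE ILSP PROBLEM

We first show (Lemmas 1–2) that the clique number limits the contribution of neighboring links to $K$. We then prove the lower bounds. The argument follows Hoffman's bound for the chromatic number [7] and uses geometric symmetrization [8].

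**Lemma 1.** Let $x\in\mathbb R^d$, $t>0$, and $A\ge1$. At most $CA^d\omega$ links have length at least $t$ and an endpoint within distance $At$ of $x$.

*Proof.* Let $c=\gamma^{1/\alpha}-1>0$. Cover the ball of radius $At$ about $x$ by $CA^d$ sets of diameter at most $ct$. Suppose two node-disjoint links $i,j$ of length at least $t$ have their senders in the same set. Then $|s_j-r_i|\le(1+c)\ell_i$ and $|s_i-r_j|\le(1+c)\ell_j$. Hence $B_{ij}B_{ji}\ge1$, and the links are adjacent. The same holds for receivers, and links sharing a node are always adjacent. So each set accounts for at most $2\omega$ links. ■

**Lemma 2.** Let $A\ge1$. Let $K^{\rm near}$ keep the entries of $K$ with $D_{ij}\le A\max\{\ell_i,\ell_j\}$ and be zero elsewhere. Then $\|K^{\rm near}\|\le C_A\sqrt{\omega\lambda}$.

*Proof.* Put $N_{ij}=w_j/w_i$ if $j\le i$ and $D_{ij}\le A\ell_i$, and $N_{ij}=0$ otherwise. By (6), $K^{\rm near}\le C(N+N^{\top})$. Moreover,

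$$(N^{\top}N)_{jk}\le w_jw_k\sum_{i:\ D_{ij},D_{ik}\le A\ell_i}\ell_i^{-\alpha}.$$

By (7), every link in this sum has $\ell_i\ge D_{jk}/(2A)$. Those with $\ell_i\in[t,2t)$ have an endpoint within $3At$ of $m_j$, so there are at most $C_A\omega$ of them. Summing over dyadic ranges of length bounds the sum by $C_A\omega D_{jk}^{-\alpha}$. Thus $N^{\top}N\le C_A\omega K$, and $\|N\|^2\le C_A\omega\lambda$. ■

**Theorem 3.** For every $P_{\max}$ and every $\varepsilon\in(0,1)$:

1) $T^*\ge\lambda/(1+\gamma)$.

2) $T^*\ge(1-\varepsilon)\lambda-C_\varepsilon\omega$.

3) If $T\ge(1+\varepsilon)\lambda+C_\varepsilon\omega$, every schedule of length $T$ has energy at least $(1-\varepsilon)E(T)$.

*Proof.* For $\kappa\ge1$, define

$$\tilde K_{ij}=\gamma w_iw_j\big(|m_i-m_j|^2+\kappa^2(\ell_i^2+\ell_j^2)/2\big)^{-\alpha/2}.$$

Then $\tilde K\le K$, and the diagonal entries of $\tilde K$ equal $\beta=\gamma\kappa^{-\alpha}$. The identity $z^{-\alpha/2}=\Gamma(\alpha/2)^{-1}\int_0^\infty t^{\alpha/2-1}e^{-tz}dt$ expresses $\tilde K$ as a positive mixture of matrices with entries $g_ig_je^{-t|m_i-m_j|^2}$. Gaussian kernels are positive semidefinite, so $\tilde K\succeq0$.

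Consider a schedule $S_1,\dots,S_T$. Let $J_{ij}=\tilde K_{ij}$ if $i\ne j$ share a slot, and $J_{ij}=0$ otherwise. For links in one slot, (8) gives $J_{ij}\le\sqrt{B_{ij}B_{ji}}$. Expand (3) as a sum over walks, and average the weight of each walk with that of its reverse. The arithmetic-geometric mean inequality gives

$$\sum_{p\ge0}w^{\top}J^pw\le\sum_{t=1}^T\Phi(S_t)<\infty.$$

Since $w$ is positive and $J$ is nonnegative and symmetric, $\|J\|<1$. The energy is therefore at least $\gamma\eta\,w^{\top}(I-J)^{-1}w$.

Write any vector as $x=\sum_tx^{(t)}$, with $x^{(t)}$ supported on $S_t$. Since $\tilde K\succeq0$, the Cauchy–Schwarz inequality gives $x^{\top}\tilde Kx\le T\sum_t(x^{(t)})^{\top}\tilde Kx^{(t)}$. That is, $\tilde K\preceq T(J+\beta I)$. With $\rho=\|K-\tilde K\|$, we obtain

$$0\prec I-J\preceq(1+\beta+\rho/T)\,I-K/T. \tag{9}$$

In particular, $\lambda<(1+\beta)T+\rho$. For $\kappa=1$ we have $\beta=\gamma$ and $\rho=0$, which proves 1).

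Now choose $\kappa$ so that $\beta\le\varepsilon^2/4$. Choose $A$ so that $(1+\kappa^2/A^2)^{-\alpha/2}\ge1-\varepsilon^2/16$. Then $0\le K-\tilde K\le(\varepsilon^2/16)K+K^{\rm near}$. By Lemma 2,

$$\rho\le(\varepsilon^2/16)\lambda+C_A\sqrt{\omega\lambda}\le(\varepsilon^2/8)\lambda+C'_\varepsilon\omega.$$

Together with $\lambda<(1+\beta)T+\rho$, this proves 2).

Under the hypothesis of 3), with $C_\varepsilon\ge8C'_\varepsilon/\varepsilon^2$, we have $\beta+\rho/T\le\varepsilon^2/2$ and $I-K/T\succeq(\varepsilon/2)I$. Then (9) gives $I-J\preceq(1+\varepsilon)(I-K/T)$. Inversion reverses this order, so the energy is at least $E(T)/(1+\varepsilon)$. ■

## IV. SPARSE TRANSMISSION SCENARIOS

The matrix $K$ approximates $B$ for distant links. It can underestimate $B$ by an unbounded factor when a short link lies near an endpoint of a long one. We now isolate a condition under which this error is harmless.

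Let $\delta_i(x)=\min\{|x-s_i|,|x-r_i|\}$ and $\delta_{ij}=\delta_i(m_j)$.

*Definition 4.* Let $M\ge1$ and $\tau>0$. A set $S\subseteq L$ is *$(M,\tau)$-sparse* if:

(S1) $\delta_{ij}>4M\ell_j$ for all $j<i$ in $S$.

(S2) For every $i\in S$, the sum of $(\ell_j/\delta_{ij})^\alpha$ over all $j\in S$ with $j<i$ and $\delta_{ij}\le M\ell_i$ is at most $\tau$.

By (S1), a sparse set is node-disjoint. Condition (S2) is a local version of Kesselheim's sufficient condition for feasibility [2]. It does not restrict distant links, whose interference may therefore use almost all of the SINR budget.

**Lemma 4.** For every $\zeta\in(0,1)$ there are $M$ and $\tau$, depending only on $\zeta,\alpha,\gamma$, with the following property. If $S$ is $(M,\tau)$-sparse and $K'=K_S-\gamma I$ satisfies $\|K'\|\le1-\zeta$, then

$$\Phi(S)\le w_S^{\top}(I-K')^{-1}w_S+\zeta\|w_S\|^2.$$

*Proof.* See Appendix A.

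The next lemma enforces sparsity by linear constraints. Their row sums are small compared with $\lambda$ whenever $\lambda$ is much larger than $\omega\log^*n$.

**Lemma 5.** For all $M\ge1$ and $\tau>0$, there is a nonnegative $n\times n$ matrix $Q$ with zero diagonal such that:

1) Every row sum of $Q$ is at most $R=C_{M,\tau}\big(\sqrt{\omega\lambda}+\omega\log^*n\big)$.

2) If every row sum of $Q_S$ is less than one, then $S$ is $(M,\tau)$-sparse.

Given $\lambda$, such a matrix can be computed in a polynomial number of operations.

*Proof.* See Appendix B.

## V. THE SPECTRAL SCHEDULING AND POWER CONTROL ALGORITHM

We must divide the norm of $K$ among about $\lambda$ slots while meeting the constraints of Lemma 5. For a symmetric nonnegative matrix alone, this can be done by local search ([9], [10]). The square-root term in the next lemma accommodates the asymmetric matrix $Q$ without losing a constant factor.

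**Lemma 6.** Let $W$ be a symmetric nonnegative matrix. Let $Q$ be nonnegative, with zero diagonal and row sums at most $R$. For an integer $T\ge1$ and $x\ge0$, define

$$f(x)_i=\frac1T\Big[(Wx)_i+Rx_i+\Big(T\sum_jQ_{ji}x_j^2\Big)^{1/2}\Big]. \tag{10}$$

Suppose $x\ge w+\xi\mathbf 1+f(x)$ for some $\xi>0$. Then $L$ can be partitioned into $T$ classes so that, for every class $S$ and every $i\in S$,

$$\sum_{j\in S\setminus\{i\}}W_{ij}x_j+x_i\sum_{j\in S}Q_{ij}\le x_i-w_i. \tag{11}$$

Such a partition is reached from any partition by at most $T\|x\|^2/\xi^2$ moves of single links.

*Proof.* Give each pair $i\ne j$ the symmetric weight

$$c_{ij}=W_{ij}x_ix_j+Q_{ij}x_i^2+Q_{ji}x_j^2.$$

Put $z_i=(\sum_jQ_{ji}x_j^2)^{1/2}$. From $x_i\ge f(x)_i\ge z_i/\sqrt T$ we get $z_i^2\le\sqrt T\,z_ix_i$. Hence

$$\sum_{j\ne i}c_{ij}\le x_i(Wx)_i+Rx_i^2+z_i^2\le Tx_if(x)_i\le Tx_i(x_i-w_i-\xi).$$

So, in any partition, the weight from $i$ to some class is at most $x_i(x_i-w_i-\xi)$. Whenever the weight from $i$ to its own class exceeds $x_i(x_i-w_i)$, move $i$ to such a class.

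Each move lowers the total weight inside classes by at least $\xi x_i\ge\xi^2$. This total is initially at most $T\|x\|^2$. When no move remains, division by $x_i$ gives (11). ■

The algorithm is outlined in Fig. 1. We count real arithmetic and evaluations of elementary functions as single operations.

---

**Input:** The links, $\varepsilon\in(0,1)$, and a frame length $T$.
**Output:** A schedule of length $T$, under the hypotheses of Theorem 7.

**Step 1.** If $T\ge n$, give each link its own slot and go to Step 5.
**Step 2.** Set $\zeta=\varepsilon^3/100$, $\xi=\zeta\|w\|/\sqrt n$, and $W=K/(1-\zeta)$. Take $M,\tau$ from Lemma 4 and $Q$ from Lemma 5. Let $R$ be the largest row sum of $Q$.
**Step 3.** Starting from $x=0$, repeat $x\leftarrow w+2\xi\mathbf 1+f(x)$. Stop when the next update would have norm at most $\xi$.
**Step 4.** Partition $L$ into $T$ slots by the local search of Lemma 6.
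**Step 5.** In each slot, assign the minimal powers of Fact 1.

Figure 1. The spectral scheduling and power control algorithm.

---

**Theorem 7.** Let $\varepsilon\in(0,1)$, let $T\ge(1+\varepsilon)\lambda+C_\varepsilon\,\omega\log^*n$ be an integer, and suppose $P_{\max}\ge(1+\varepsilon)E(T)$. Then the algorithm returns a schedule of length $T$ with energy at most $(1+\varepsilon)E(T)$. For fixed $\varepsilon$, it uses one eigenvalue computation and a number of further operations polynomial in $n$.

*Proof.* If $T\ge n$, the energy is $\gamma\eta\|w\|^2\le E(T)$. Assume $T<n$.

We have $\lambda\le T$ and $\omega\log^*n\le T/C_\varepsilon$. By Lemma 5, a sufficiently large $C_\varepsilon$ therefore ensures $R+\sqrt{RT}\le\zeta T$.

The map $z(x)_i=(\sum_jQ_{ji}x_j^2)^{1/2}$ satisfies

$$\|z(x)-z(x')\|^2\le\sum_{i,j}Q_{ji}(x_j-x'_j)^2\le R\|x-x'\|^2.$$

Also, $\|W-K\|\le2\zeta T$. Hence $f(x)=Kx/T+g(x)$, where $g(0)=0$ and $g$ has Lipschitz constant at most $3\zeta$. Since $\lambda/T\le1-\varepsilon/2$, the map $f$ is a monotone contraction with constant at most $1-\varepsilon/4$.

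The iterates of Step 3 thus increase, and the step ends after $O_\varepsilon(\log n)$ iterations. As $\|w+2\xi\mathbf 1\|\le2\|w\|$, its result satisfies

$$w+\xi\mathbf 1+f(x)\le x\le w+2\xi\mathbf 1+f(x),\qquad\|x\|\le8\|w\|/\varepsilon. \tag{12}$$

Lemma 6 applies, and Step 4 makes $O_\varepsilon(n^2)$ moves.

Consider a resulting class $S$, and let $K'=K_S-\gamma I$. By (11), the row sums of $Q_S$ are less than one, so $S$ is sparse. Relation (11) also gives $K'x_S\le(1-\zeta)(x_S-w_S)$. Since $x_S$ is positive, it follows that $\|K'\|\le1-\zeta$ and $(I-K')^{-1}w_S\le x_S$. Summing Lemma 4 over the classes yields

$$\sum_S\Phi(S)\le w^{\top}x+\zeta\|w\|^2.$$

By (12), $(I-K/T)x\le w+2\xi\mathbf 1+g(x)$. The matrix $(I-K/T)^{-1}$ is nonnegative and has norm at most $2/\varepsilon$. Therefore

$$\sum_S\Phi(S)\le w^{\top}(I-K/T)^{-1}w+\Big(\frac{4\zeta}{\varepsilon}+\frac{48\zeta}{\varepsilon^2}+\zeta\Big)\|w\|^2.$$

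The last coefficient is less than $\varepsilon$, and $\gamma\eta\|w\|^2\le E(T)$. By Fact 1, the powers of Step 5 exist and sum to at most $(1+\varepsilon)E(T)$. In particular, none exceeds $P_{\max}$. ■

**Corollary 7.1.** If $P_{\max}\ge(4/\varepsilon)\gamma\eta\sum_i\ell_i^\alpha$, then (1) holds. If $P_{\max}=\infty$, then $T^*/\lambda\to1$ along every sequence of networks with $T^*/(\omega\log^*n)\to\infty$.

*Proof.* For $T\ge(1+\varepsilon)\lambda$ we have $E(T)\le(2/\varepsilon)\gamma\eta\sum_i\ell_i^\alpha$. So Theorems 3 and 7 give (1). For the second statement, divide (1) by $T^*$, pass to the limit, and let $\varepsilon\to0$. ■

## VI. WORST-CASE AND RANDOM TOPOLOGIES

Throughout this section, $P_{\max}=\infty$.

### A. Accuracy of the Power-based Interference Graph

**Theorem 8.** The maximum of $T^*/\chi$ over networks of at most $n$ links in $\mathbb R^d$ is

$$\Theta(\log^*n)\ \text{ if }\alpha>d,\qquad\Theta(\log^2n)\ \text{ if }\alpha=d,\qquad\Theta(n^{1-\alpha/d})\ \text{ if }\alpha<d.$$

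The same holds for $T^*/\omega$.

*Proof.* For integers $p,q\ge0$, let $K^{p,q}$ keep the entries of $K$ with

$$2^p\le\sqrt2D_{ij}/\ell_j<2^{p+1},\qquad2^q\le\sqrt2D_{ij}/\ell_i<2^{q+1}.$$

By (6), these matrices sum to $K$. Their entries are at most $C2^{-(p+q)\alpha/2}$.

A link $j$ occurring in row $i$ has length at least $2^{q-p-1}\ell_i$ and an endpoint within $2^{q+2}\ell_i$ of $m_i$. By Lemma 1, each row has at most $C\omega\min\{n,2^{pd}\}$ nonzero entries. Likewise, each column has at most $C\omega\min\{n,2^{qd}\}$. The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums, so

$$\lambda\le C\omega\Big(\sum_{p\ge0}2^{-p\alpha/2}\min\{n,2^{pd}\}^{1/2}\Big)^2. \tag{13}$$

In the three cases, this is $O(\omega)$, $O(\omega\log^2n)$, and $O(\omega n^{1-\alpha/d})$. Relation (1) now gives the upper bounds.

For the lower bounds, fix an integer $b>3\gamma^{2/\alpha}$. Call links $j<i$ *separated* if all four distances between their endpoints are at least $b\ell_j$. Since $\ell_i\le|s_i-r_j|+\ell_j+|s_j-r_i|$, one of the two cross distances is then at least $\ell_i/3$. Hence $B_{ij}B_{ji}\le\gamma^2(3/b)^\alpha<1$, and the pair is feasible. Each construction below is pairwise separated, so it has $\chi=\omega=1$.

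*Case $\alpha<d$.* Place $\lfloor n^{1/d}\rfloor^d$ parallel unit links on a cubic grid of spacing $b+1$. All $D_{ij}$ are $O(n^{1/d})$, so $\lambda=\Omega(n^{1-\alpha/d})$. Apply part 1) of Theorem 3.

*Case $\alpha=d$.* Put $N=4b$, and let $e_1$ be the first coordinate vector. For each level $t=0,\dots,h-1$, divide the unit cube into cells of side $N^{-t}$. In the cell with lowest corner $z$, place a link of length $N^{-t-1}$ starting at $z+N^{-t}e_1/2$ in direction $e_1$.

The endpoints of this link lie in $N^{-t-1}\mathbb Z^d$. They are at distance at least $(2b-1)N^{-t-1}$ from $N^{-t}\mathbb Z^d$, which contains all endpoints of earlier levels. Links of the same level are also separated. There are at most $N^{dh}$ links, so we may take $h=\Theta(\log n)$.

We have $\|w\|^2=hN^{-d}$. If link $i$ has level at least $h/2$, then for every level $t\ge h/2$,

$$\sum_{j\text{ of level }t}\frac{\ell_j^d}{D_{ij}^d}\ge N^{-d}\int_{[0,1]^d}\frac{dx}{(|x-m_i|+CN^{-h/2})^d}=\Omega(h).$$

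Multiply by $\gamma\ell_i^d$ and sum over these $i$ and $t$. This gives $w^{\top}Kw=\Omega(h^3)$, so $\lambda=\Omega(h^2)$. Again apply Theorem 3.

*Case $\alpha>d$.* We use a recursion in the spirit of the lower bound in [4]. We build a network $L_k$ in $[0,1]$ that needs at least $k$ slots, has at most $y_k$ links, and has no link shorter than $1/y_k$. Start with one unit link and $y_1=1$.

Given $L_k$, put $N=\lceil(4by_k)^\alpha\rceil$. Take a link $o$ from $-1$ to $0$. For $q=1,\dots,N$, add the image of $L_k$ under $x\mapsto4^{-q}(1+x/b)$. Links of copy $q$ have length at most $4^{-q}/b$, and lie at distance at least $4^{-q}$ from $o$ and from all earlier copies. So all pairs are separated.

A link $j$ of copy $q$ satisfies $\ell_j\ge4^{-q}/(by_k)$, $|s_j-r_o|\le2\cdot4^{-q}$, and $|s_o-r_j|\le2$. Hence $B_{oj}B_{jo}\ge1/N$. By Fact 1, the slot of $o$ misses some copy entirely, and that copy needs $k$ other slots.

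Scale by $1/2$ and translate into $[0,1]$ to obtain $L_{k+1}$, with $y_{k+1}=2b4^Ny_k\le\exp(Cy_k^\alpha)$. Thus $\log^*y_k=O(k)$. ■

The last construction has $\omega=1$ and, by (13), $\lambda=O(1)$. So the factor $\log^*n$ in (1) cannot be improved in general.

### B. Random Topologies in Free Space

**Theorem 9.** Let $d=\alpha=2$, and fix $\ell,\nu>0$. Consider $n$ links of length $\ell$ with arbitrary orientations, whose midpoints are independent and uniform in a square of area $n/\nu$. Then, in probability,

$$T^*/\ln n\ \longrightarrow\ \pi\gamma\nu\ell^2.$$

In contrast, $\chi=O(\ln n/\ln\ln n)$ with probability tending to one.

*Proof.* Adjacent links have midpoints within $(\sqrt\gamma+1)\ell$ of each other. A given link therefore has $k$ or more neighbors with probability at most $C_{\ell,\nu}^k/k!$. A union bound gives the estimate for $\chi$, and hence $\omega\log^*n=o(\ln n)$.

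Here $K_{ij}=\gamma\ell^2/(|m_i-m_j|^2+\ell^2)$. Given $m_i$, the off-diagonal entries of row $i$ are independent, lie in $[0,\gamma]$, and have total variance $O(1)$. By Bennett's inequality, for each fixed $\varepsilon>0$ the row sum differs from its conditional mean by more than $\varepsilon\ln n$ with probability $o(1/n)$.

The integral of $(|x|^2+\ell^2)^{-1}$ over a disk of radius $r$ is $\pi\ln(1+r^2/\ell^2)$. So every conditional mean is at most $(\pi\gamma\nu\ell^2+o(1))\ln n$. The matching lower bound holds when $m_i$ is at least $\sqrt n/\ln n$ from the boundary. With probability tending to one, this is true of all but $o(n)$ links.

Since $\lambda$ lies between the average and the largest row sum, $\lambda/\ln n\to\pi\gamma\nu\ell^2$. Now apply (1). ■

## VII. CONCLUSIONS

Under Euclidean path loss, a threshold $\gamma>1$, and a sufficiently large power limit, a clique number and an eigenvalue determine the optimum schedule length within a factor $O(\log^*n)$. When the eigenvalue dominates, it gives the leading constant as well, and a polynomial algorithm comes within a factor $1+\varepsilon$. The resolvent of the same matrix gives the minimum energy of longer frames. Our results do not cover arbitrary gain matrices, and we leave open whether a comparable formula exists under a tight power limit.

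## APPENDIX A

*Proof of Lemma 4.* We construct a diagonal similarity that makes $B_S$ at most a small perturbation of $K'$. Let $\Lambda\ge10$ and $M=2\Lambda^2$; we choose $\Lambda$ and $\tau$ at the end. All links, vectors, and matrices in this appendix are restricted to $S$.

Condition (S1) has two consequences:

(F1) If $j<i$ and $|x-m_j|\le2M\ell_j$, then $\delta_i(x)\ge\delta_{ij}/2$.

(F2) For any $x$ and $r>0$, at most one link has length at least $r/M$ and an endpoint within $r$ of $x$. Indeed, two such links $j<i$ would give $\delta_{ij}\le2r+\ell_j/2\le4M\ell_j$.

*Step 1: A matrix of small norm.* Put $U_{ij}=(\ell_j/\delta_{ij})^{\alpha/2}$ if $j<i$ and $\delta_{ij}\le M\ell_i$, and $U_{ij}=0$ otherwise. By (S2), the diagonal entries of $UU^{\top}$ are at most $\tau$.

Let $k<i$ and suppose $U_{ij}U_{kj}\ne0$. Then $|m_j-m_k|\le2M\ell_k$, so $\delta_{ij}\ge\delta_{ik}/2$ by (F1). This gives $\delta_{ik}\le2M\ell_i$ and $U_{ij}\le(2M\ell_k/\delta_{ik})^{\alpha/2}U_{kj}$. By (S2) for link $k$,

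$$(UU^{\top})_{ik}\le\tau(2M\ell_k/\delta_{ik})^{\alpha/2}.$$

If $\delta_{ik}\le M\ell_i$, this is at most $C_\Lambda\tau U_{ik}$. If $M\ell_i<\delta_{ik}\le2M\ell_i$, then $D_{ik}\le4M\ell_i$, and it is at most $C_\Lambda\tau K'_{ik}$. Hence

$$UU^{\top}\le C_\Lambda\tau\,(I+U+U^{\top}+K'),$$

and $\|U\|^2\le C_\Lambda\tau(1+\|U\|)$. For fixed $\Lambda$, therefore, $\|U\|\to0$ as $\tau\to0$, uniformly in $S$. Put $Y=\sum_{p\ge0}U^p$, a finite sum since $U$ is strictly triangular.

*Step 2: The similarity.* With $\ln^+z=\max\{\ln z,0\}$, define

$$\psi_i(x)=\ln^+\frac{\ell_i}{4|x-s_i|}-\ln^+\frac{\ell_i}{4|x-r_i|},\qquad h_j=\exp\Big(\frac\alpha2\sum_{i>j}\psi_i(m_j)\Big).$$

The two terms of $\psi_i$ have disjoint supports. Thus $|\psi_i(x)|=\ln^+(\ell_i/(4\delta_i(x)))$, and the local Lipschitz constant of $\psi_i$ at $x$ is at most $1/\delta_i(x)$. Let $H=\operatorname{diag}(h_j)$.

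The *chain* of $j$ is the sequence $j=i_0<i_1<\cdots$ consisting of $j$ and all $i>j$ with $\delta_{ij}<\ell_i/4$. Every link $a$ in it satisfies $|m_a-m_j|\le\ell_a$. By (F1), $\delta_{i_qi_{q-1}}\le2\delta_{i_qj}<M\ell_{i_q}$. Consequently,

$$U_{i_qi_{q-1}}\ge\frac{w_{i_{q-1}}}{w_{i_q}}\exp\Big(\frac\alpha2|\psi_{i_q}(m_j)|\Big).$$

Multiplying along the chain up to any of its links $a$ gives

$$w_j\exp\Big(\frac\alpha2\sum_{j<i\le a}|\psi_i(m_j)|\Big)\le w_aY_{aj}. \tag{14}$$

Taking $a$ to be the last link of the chain shows that

$$Hw\le Y^{\top}w,\qquad H^{-1}w\le Y^{\top}w. \tag{15}$$

*Step 3: An entrywise bound.* We claim that

$$H^{-1}BH\le Y^{\top}ZY,\qquad Z=(1+C/\Lambda)K'+C_\Lambda(U+U^{\top}+U^{\top}U). \tag{16}$$

Fix $j\ne k$ and put $t=D_{jk}$. Call a link $i$ *short* if $\ell_i<t/\Lambda$. Call it *remote* if it is not short and $\delta_{ij}>\Lambda t$. By (F2), at most one link is neither. If it exists, we call it the *pivot* and denote it by $c$. By (6), each of $j,k$ has an endpoint within $2t$ of $m_j$, so neither is remote. We bound the contribution of each type of link to $h_k/h_j$.

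A remote link $i$ with $\psi_i(m_j)\ne0$ or $\psi_i(m_k)\ne0$ has $\ell_i>4(\delta_{ij}-t)\ge\delta_{ij}$. It is therefore longer than $j$ and $k$. Also, $|\psi_i(m_k)-\psi_i(m_j)|\le2t/\delta_{ij}$. By (F2), each range $2^q\Lambda t<\delta_{ij}\le2^{q+1}\Lambda t$ contains at most one such link. So remote links contribute a factor of at most $e^{2\alpha/\Lambda}$.

If $j$ is short, let $a$ be the last short link of its chain. If $j$ is the pivot, let $a=j$. Define $b$ from $k$ in the same way. Put $\Psi=\psi_c(m_k)-\psi_c(m_j)$, or $\Psi=0$ if there is no pivot. Since $\psi_c(m_c)=0$, the pivot contributes exactly $e^{\alpha\Psi/2}$. Applying (14) to the short links gives

$$B_{jk}\frac{h_k}{h_j}\le e^{2\alpha/\Lambda}\,Y_{aj}\,\Theta\,Y_{bk},\qquad\Theta=\frac{\gamma w_aw_b\,e^{\alpha\Psi/2}}{|s_k-r_j|^\alpha}. \tag{17}$$

Suppose there is a pivot and $k$ is short. Then $b<c$, and (F1) gives $\delta_{cb}\le2\delta_{ck}$. Moreover, $\delta_{cb}\le\delta_{ck}+\ell_b\le(\Lambda+2)t\le M\ell_c$. The same reasoning applies to $j$. Thus

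$$w_b\delta_{ck}^{-\alpha/2}\le CU_{cb}\ \text{ if $k$ is short},\qquad w_a\delta_{cj}^{-\alpha/2}\le CU_{ca}\ \text{ if $j$ is short}. \tag{18}$$

If both $j$ and $k$ are short, (6) gives

$$|s_k-r_j|\ge(1-2/\Lambda)t,\qquad|m_a-m_b|\ge(1-3/\Lambda)t,\qquad D_{ab}\le(1+3/\Lambda)t. \tag{19}$$

We now bound $\Theta$ in four exhaustive cases.

*(i) There is no pivot.* Both $j$ and $k$ are short. By (19), $a\ne b$ and $\Theta\le(1+C/\Lambda)K'_{ab}$.

*(ii) There is a pivot, different from $j$ and $k$.* Both links are short, and $\delta_{cj},\delta_{ck}\le(\Lambda+1)t$. If $\psi_c(m_j)$ and $\psi_c(m_k)$ have opposite signs, the two midpoints lie within $\ell_c/4$ of different endpoints of $c$. Then $\ell_c\le2t$ and $e^{|\Psi|}=\ell_c^2/(16\delta_{cj}\delta_{ck})$. Otherwise, $|\Psi|\le|\ln(\delta_{cj}/\delta_{ck})|$. In either situation,

$$e^{|\Psi|}\le(\Lambda+1)^2t^2/(\delta_{cj}\delta_{ck}).$$

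By (18) and (19), $\Theta\le C_\Lambda U_{ca}U_{cb}\le C_\Lambda(U^{\top}U)_{ab}$.

*(iii) The pivot is $j$.* Then $a=c$, link $k$ is short, and (S1) gives $|s_k-r_c|\ge|m_k-r_c|/2$. For every $x$ other than the endpoints of $c$,

$$\ell_c\,e^{\psi_c(x)}/|x-r_c|^2\le4/\delta_c(x).$$

Within $\ell_c/4$ of $r_c$, this is an equality. Within $\ell_c/4$ of $s_c$, it follows from $|x-r_c|\ge3\ell_c/4$. Elsewhere, $\psi_c(x)=0$ and $|x-r_c|\ge\max\{\delta_c(x),\ell_c/4\}$. Taking $x=m_k$ and using (18), we get $\Theta\le Cw_b\delta_{ck}^{-\alpha/2}\le CU_{ab}$.

*(iv) The pivot is $k$.* Exchanging senders and receivers changes the sign of $\psi_c$. The argument of (iii) gives $\Theta\le CU_{ba}$.

Together with (17), these cases prove (16).

*Step 4: Choice of parameters.* Choose $\Lambda$ large and then $\tau$ small. By Step 1, this makes $\|Y-I\|$ and $\|Y^{\top}ZY-K'\|$ as small as desired, uniformly in $S$. Since $\|K'\|\le1-\zeta$, we can ensure that $\|Y^{\top}ZY\|<1$ and

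$$\big\|Y(I-Y^{\top}ZY)^{-1}Y^{\top}-(I-K')^{-1}\big\|\le\zeta.$$

By (15) and (16),

$$\Phi(S)=\sum_{p\ge0}(Hw)^{\top}(H^{-1}BH)^p(H^{-1}w)\le w^{\top}Y(I-Y^{\top}ZY)^{-1}Y^{\top}w,$$

and the lemma follows. ■

## APPENDIX B

*Proof of Lemma 5.* We forbid each link to share a slot with a few longer links, chosen so that the remaining sums in (S2) are small. The choice depends on the whole network, unlike the pairwise rules in [4].

For $j\in L$ and $t>0$, define

$$V_j(t)=\sum_{k\in L}\ell_k^\alpha\max\{D_{jk}^{-\alpha}-t^{-\alpha},0\},\qquad u_j(t)=\frac{\gamma\,V_j(t)}{2^{\alpha+1}\lambda}.$$

These functions are nondecreasing. By (6) and $\lambda\ge\gamma$, we have $0\le u_j(t)\le n$.

*Step 1: An exponential inequality.* Let $X\subseteq X'\subseteq L$, where $X'$ contains every $k$ with $D_{jk}\le t$ for some $j\in X$. We claim that

$$\sum_{j\in X}\ell_j^\alpha e^{2u_j(t)}\le4\sum_{k\in X'}\ell_k^\alpha. \tag{20}$$

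The idea of bounding a Neumann series below by an exponential comes from the theory of quasi-metric kernels [11].

Let $v$ equal $w$ on $X'$ and zero elsewhere, and fix $j\in X$. In the expansion of $(K^pv)_j$, keep only the walks $j=k_0,k_1,\dots,k_p$ with $D_{jk_1}\le\dots\le D_{jk_p}\le t$. By (7), these satisfy $D_{k_{q-1}k_q}\le2D_{jk_q}$. Each therefore has weight at least

$$w_j\prod_{q=1}^p\gamma2^{-\alpha}(\ell_{k_q}/D_{jk_q})^\alpha.$$

Every $p$-tuple of links with $D_{jk}\le t$ can be sorted into such a walk, and at most $p!$ tuples give the same walk. Hence $(K^pv)_j\ge w_j(2\lambda u_j(t))^p/p!$.

So the vector $\sum_p(K/2\lambda)^pv$ has $j$th entry at least $w_je^{u_j(t)}$. Its norm is at most $2\|v\|$, which proves (20).

*Step 2: The matrix.* Call a pair $j<i$ *close* if $\delta_{ij}\le4M\ell_j$, and *exposed* if $4M\ell_j<\delta_{ij}\le M\ell_i$. Put $\theta=\sqrt{\omega/\lambda}$. An exposed pair is *excluded* if

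$$u_j(12M\ell_i)\ge u_j(\delta_{ij}/8)+\theta\exp\big(u_j(\delta_{ij}/8)\big). \tag{21}$$

Set $Q_{ji}=1$ for each close or excluded pair $j<i$. Set $Q_{ij}=\tau^{-1}(\ell_j/\delta_{ij})^\alpha$ for each exposed pair $j<i$ that is not excluded. All other entries are zero.

If the row sums of $Q_S$ are less than one, then $S$ contains no close or excluded pair, and (S1) and (S2) follow. This proves part 2). By Lemma 1, close pairs contribute at most $C_M\omega$ to any row. We next bound the other two contributions.

*Step 3: Excluded pairs.* Fix $j$. To each excluded pair $j<i$ assign the interval $[\delta_{ij}/8,\,12M\ell_i]$. If this interval contains $t$, then $\ell_i\ge t/(12M)$ and $\delta_{ij}\le8t$. By Lemma 1, no point lies in more than $C_M\omega$ intervals. Greedy coloring by left endpoints splits them into at most $C_M\omega$ families of disjoint intervals.

Order one family from left to right. Let $a_q$ be the value of $u_j$ at the left endpoint of its $q$th interval, and put $z_q=\theta e^{a_q}$. By (21), $a_{q+1}\ge a_q+z_q$, so

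$$z_{q+1}\ge z_qe^{z_q}.$$

While $z_q\le1$, this gives $1/z_{q+1}\le1/z_q-1/2$. Since $z_1\ge\theta$, at most $2/\theta+1$ terms are at most one. Subsequent terms satisfy $z_{q+1}\ge e^{z_q}$, and all but the last satisfy $z_q\le a_{q+1}\le n$. There are $O(\log^*n)$ of these.

Excluded pairs therefore contribute at most

$$C_M\,\omega(1/\theta+\log^*n)=C_M\big(\sqrt{\omega\lambda}+\omega\log^*n\big)$$

to row $j$.

*Step 4: The remaining exposed pairs.* Fix $i$ and one of its two endpoints. Let $d_k$ be the distance from $m_k$ to this endpoint. For $q\ge0$, put $\rho_q=2^{1-q}M\ell_i$ and

$$A_q=\{k\in L:\ \ell_k\le d_k,\ \rho_{q+1}<d_k\le\rho_q\},\qquad\mu_q=\sum_{k\in A_q}(\ell_k/d_k)^\alpha,\qquad\sigma_q=\mu_0+\dots+\mu_q.$$

Consider the links $j$ for which $j<i$ is exposed, is not excluded, and has $\delta_{ij}=d_j$. Each lies in some $A_q$ with $q\ge1$. Let $X_q$ be the set of those in $A_q$.

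Take $j\in X_q$ and $k\in A_0\cup\dots\cup A_{q+1}$. Then $d_j<4d_k$. By (6), $D_{jk}\le d_j+d_k+\max\{d_j,d_k\}$, so

$$\max\{D_{jk},\,d_j/8\}\le\min\{9d_k,\,6M\ell_i\}.$$

The contribution of $k$ to $V_j(12M\ell_i)-V_j(d_j/8)$ is thus

$$\ell_k^\alpha\Big(\max\{D_{jk},d_j/8\}^{-\alpha}-(12M\ell_i)^{-\alpha}\Big)\ge(1-2^{-\alpha})\,9^{-\alpha}(\ell_k/d_k)^\alpha.$$

All other contributions are nonnegative. Hence $u_j(12M\ell_i)-u_j(d_j/8)\ge c_0\sigma_{q+1}/\lambda$ for a constant $c_0>0$. Put $g=\sqrt{\omega\lambda}/c_0$. Since (21) fails and $d_j\le\rho_q$,

$$\exp\big(u_j(\rho_q/8)\big)\ge\max\{1,\ \sigma_{q+1}/g\},\qquad j\in X_q. \tag{22}$$

If $j\in X_q$ and $D_{jk}\le\rho_q/8$, then (6) gives $\ell_k<3\rho_q/8<d_k\le9\rho_q/8$. So (20) applies with $X=X_q$, $t=\rho_q/8$, and $X'=A_{q-1}\cup A_q\cup A_{q+1}$. Let $\varphi(\sigma)=\max\{1,\sigma/g\}^{-2}$. Combining (20) and (22) yields

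$$\sum_{j\in X_q}(\ell_j/d_j)^\alpha\le4^{\alpha+1}\,\varphi(\sigma_{q+1})\,(\mu_{q-1}+\mu_q+\mu_{q+1}).$$

Since $\varphi$ is nonincreasing, the sum over all $q$ is at most

$$3\cdot4^{\alpha+1}\sum_{q\ge0}\mu_q\varphi(\sigma_q)\le3\cdot4^{\alpha+1}\int_0^\infty\varphi(\sigma)\,d\sigma=6\cdot4^{\alpha+1}g.$$

Adding the two endpoints, these pairs contribute at most $C\tau^{-1}\sqrt{\omega\lambda}$ to row $i$. This proves part 1).

Finally, the construction takes $O(n^3)$ operations for a given $\theta$, and part 2) holds for every $\theta>0$. The clique number need not be computed: try $\theta=\sqrt{k/\lambda}$ for $k=1,\dots,n$, and keep the matrix whose largest row sum is smallest. ■
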